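# Wideband Covert Capacity of Continuous-Time Systems with an Uninformed Jammer of Unrestricted Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uninformed jammer lets transmitter Alice communicate with receiver Bob at a positive rate without being detected by warden Willie, both in discrete time and in continuous time. We ask whether the two models are equivalent, and what the best rate is. We consider single-path additive white Gaussian noise (AWGN) channels and a jammer of unrestricted power. We assume that the carrier phase at Willie is unknown to the other parties, and that Willie hears the jammer at least as well as Bob does. The delay between Alice's and the jammer's signals at Willie, minus that at Bob, is known to lie in $[d_1,d_2]$ with $d_1>0$. Let Willie's detection advantage $\epsilon$ tend to zero while the bandwidth $W$ grows faster than $\log(1/\epsilon)$. We prove that, at signal-to-noise ratio $\gamma$, the covert capacity per unit bandwidth tends to
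$$\kappa\log(1+\gamma/\kappa),\qquad \kappa=\frac{d_1}{d_1+d_2}.$$
This holds whether the path-loss is known or only bounded. The construction needs no key, while the converse allows any code, any jamming waveform and an infinite key. Bandwidth of order $\log(1/\epsilon)$ is necessary when $d_1<d_2$. Under the same assumptions, the capacity with zero delay difference tends to zero, so the synchronous discrete-time model is not equivalent to the continuous-time model.

## I. Introduction

Encryption protects the content of a message, but some users must also conceal that they are transmitting. In covert communication, Alice tries to reach Bob reliably while Willie remains unable to tell whether she is active. Bash *et al.* [1] proved that only $\mathcal O(\sqrt n)$ covert bits can be sent in $n$ uses of an AWGN channel, and the scaling constants were found in [2], [3]. Sobers *et al.* [4] showed that a jammer who knows nothing of Alice's activity makes a positive rate possible. The distribution of the jamming power was later optimized in [5].

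These results use a discrete-time model in which Alice and the jammer are synchronized at every receiver. In continuous time, a timing offset between them can help Willie cancel the jammer [6]. Li, Towsley and Goeckel [7] (see also [8]) therefore questioned whether the two models are equivalent. They recovered a positive rate with randomly located pulses and an infinite key, and left the key length and the scaling constants open. In the schemes of [4], [5], [7], the interference that hides Alice also falls on Bob. Their reliable rates thus vanish with Willie's advantage $\epsilon$, however strong the jammer is.

In this paper we determine how much a jammer of unrestricted power can help. We assume throughout that the carrier phase at Willie is unknown and that he hears the jammer at least as well as Bob does. The answer depends on the differential delay $d\in[d_1,d_2]$ between Willie and Bob.

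* If $d_1>0$, the covert capacity per unit bandwidth tends to $\kappa\log(1+\gamma/\kappa)$ as $\epsilon\to0$ with $W/\log(1/\epsilon)\to\infty$ (Corollary 1). No key is needed.
* If $d>0$ is known exactly, the rate does not vanish with $\epsilon$ at any bandwidth, even when $d$ is a small fraction of a symbol (Theorem 2).
* If $d=0$ is possible, as in the synchronous model, the capacity per unit bandwidth tends to zero with $\epsilon$. It also does so if $0<d_1<d_2$ and $W$ is below a small multiple of $\log(1/\epsilon)$ (Theorem 4).

The construction combines three earlier ideas. The first is the Poisson process of power levels in [7]. The second is jamming with dummy codewords [9]. The third is interference alignment by propagation delay [10], [11]. Interleaving jamming and data at a receiver, so that they overlap at an eavesdropper, is also described in the patent [12].

The main contribution is the converse. Structured jamming can far outperform Gaussian jamming when the channels are known [13], so Gaussian signals cannot be assumed. The aligned image set method [14] rules out such gains when the channel has fresh uncertainty at every channel use. Here a single unknown phase holds for the whole transmission. Theorem 3 shows that this is enough: against many randomly rotated copies of itself, no signal does appreciably better than Gaussian signaling with a linear zero-forcing receiver. The number of copies needed does not depend on the blocklength.

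## II. System Model and Metrics

### A. System Model

Every party has one antenna, and every link has one path. We use complex baseband and absorb the gains and delays of Bob's links into Alice's waveform $x_a$ and the jammer's waveform $x_j$. When Alice transmits, Bob observes
$$y(t)=x_a(t)+x_j(t)+n_b(t).$$
After rescaling and shifting his signal, Willie observes, for all $t\in\mathbb R$,
$$z(t)=\begin{cases}g\,x_a(t-d)+x_j(t)+n_w(t),&\text{Alice transmits},\\ x_j(t)+n_w(t),&\text{otherwise.}\end{cases}$$
Here $d=(\tau_{aw}-\tau_{jw})-(\tau_{ab}-\tau_{jb})$, where $\tau_{xy}$ is the delay from $x$ to $y$. The gain $g\in\mathbb C$ and the delay $d$ are constant. Willie knows them. The other parties know only that
$$0<a_1\le|g|\le a_2,\qquad d\in\mathcal D=[d_1,d_2],\qquad 0\le d_1\le d_2.\tag{1}$$
The cases $a_1=a_2$ and $a_1<a_2$ correspond to the known and unknown path-loss scenarios of [7]. The phase of $g$ is arbitrary in both. An interval of delays arises whenever Willie is confined to a connected region. Negative intervals are equivalent by time reversal.

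The noises are independent, white, circular Gaussian processes with spectral densities $N_0$ at Bob and $N_w\le N_0$ at Willie. This inequality is used only in the converse. The constructions are covert even if $N_w=0$.

Alice's waveform is a function of a uniform message, her private randomness, and a key of any length shared with Bob. It vanishes outside $[0,T]$ and has expected energy at most $PT$. Its expected energy outside the band $[-W/2,W/2]$ is $o(T)$. We hold $\gamma=P/(N_0W)$ fixed.

The jammer's waveform is any random finite-energy signal that is independent of the message, the key, the noises, and Alice's randomness and decision to transmit.

### B. Metrics

*1) Willie:* Alice is $\epsilon$-covert if, for every $(g,d)$ in (1), every test has false alarm and missed detection probabilities with $P_{FA}+P_{MD}\ge1-\epsilon$. Equivalently, the two laws of $z$ are within total variation distance $\epsilon$.

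*2) Bob:* A rate $R$ is achievable if there are $\epsilon$-covert schemes with at least $e^{RT}$ messages whose average error probability tends to zero as $T\to\infty$. The supremum of these rates is $C(\epsilon,W)$.

Logarithms are natural. We write $D_v$ for delay by $v$, and $R^*(x)=x\log(1+\gamma/x)$. For $d_1>0$ we put $\kappa=d_1/(d_1+d_2)$.

## III. Achievable Covert Communications

In this section the jammer sends copies of Alice's signal with the gains and delays that Willie might see. The pulses are arranged so that these copies miss Bob's receive filters. We scale so that $N_0=1$.

### A. Construction

Fix a small $\eta>0$ and a dither range $u_0\ge0$, where $u_0=0$ is allowed only if $d_1=d_2$. Alice sends $k$ symbols, with $k/T\to\nu>0$.

Her pulses are the columns of a linear contraction $\Psi:\mathbb C^k\to L^2(\mathbb R)$. They vanish outside $[0,T-u_0]$ and have total out-of-band energy $o(T)$. Bob's filters are the columns of an isometry $\Phi:\mathbb C^k\to L^2(\mathbb R)$. A public codebook $\{s_m\}$ has independent $\mathcal{CN}(0,p)$ entries, where $p\nu<P$.

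*1) Alice:* She privately draws $\xi$ uniformly from the annulus $1-\eta\le|\xi|\le1$, and $u$ uniformly from $[0,u_0]$. To send message $m$, she transmits $x_a=\xi D_u\Psi s_m$.

*2) Jammer:* Let $\mu$ be the uniform distribution on triples $(\omega,v,m)$, where $\omega\in\mathbb C$ has $|\omega|\le a_2$, $v\in[d_1,d_2+u_0]$, and $m$ is a message. Put
$$F=\frac{a_2^2}{a_1^2\eta}\cdot\frac{d_2-d_1+u_0}{u_0},\qquad \lambda=\frac F{\epsilon^2},$$
where the second factor of $F$ is read as one if $u_0=0$. The jammer draws a Poisson process $\{(\omega_l,v_l,m_l)\}$ with intensity $\lambda\mu$ and transmits
$$x_j=\sum_l\omega_lD_{v_l}\Psi s_{m_l}.$$
If there are more than $3\lambda$ points, it stays silent instead.

### B. Analysis

**Lemma 1.** *For every codebook, the construction is $\epsilon$-covert.*

*Proof.* Give Willie the unordered list of triples. Alice's transmission adds the independent point $(g\xi,d+u,m)$, whose density $f$ with respect to $\mu$ is at most $F$. Without the silence rule, the likelihood ratio is $\lambda^{-1}$ times the sum of $f$ over the listed points. When Alice is silent, this ratio has mean one and variance $\lambda^{-1}\int f^2d\mu\le\epsilon^2$. The total variation distance is therefore at most $\epsilon/2$.

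By Chebyshev's inequality, the silence rule changes each of the two laws by at most $1/(4\lambda)\le\epsilon/4$. ∎

To analyze Bob's receiver, let $\Gamma(v)=\Phi^*D_v\Psi$. For a $k\times k$ matrix, write $|\Gamma|_k^2=k^{-1}\operatorname{tr}\Gamma^*\Gamma$.

**Lemma 2.** *Let $\beta\in(0,1]$, and let $\eta<\beta/4$ be small enough that*
$$\chi:=\frac{p(\beta-4\eta)^2}{(1+3\eta\sqrt p)^2}>\eta^2p.$$
*Suppose that the following hold uniformly as $T\to\infty$.*

*(i) There is a finite set $\mathcal U\subset[0,u_0]$, independent of $T$, such that every $u\in[0,u_0]$ has some $u'\in\mathcal U$ with $|\Gamma(u-u')-\beta I|_k\le\eta+o(1)$.*

*(ii) $|\Gamma(v)|_k\le\eta/(3\lambda a_2)+o(1)$ for $v\in[d_1-u_0,d_2+u_0]$.*

*Then every rate below $\nu\log(1+\chi)$ is achievable with no key and with average jamming power at most $\lambda a_2^2P$.*

*Proof.* For each $u'\in\mathcal U$, Bob computes
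$$y_{u'}=\Phi^*D_{-u'}y=\xi\Gamma(u-u')s_m+\sum_l\omega_l\Gamma(v_l-u')s_{m_l}+n_{u'},$$
where $n_{u'}\sim\mathcal{CN}(0,I)$. He accepts a codeword if, for some $u'$, the energy of $y_{u'}$ along it is at least $\chi$ times the energy orthogonal to it.

For a contraction $\Gamma$ independent of the codebook, $|\Gamma s_m|^2/k-p|\Gamma|_k^2$ has mean zero and variance at most $p^2/k$. The following estimates therefore hold with probability tending to one. By (ii), the jamming term has norm at most $(\eta+o(1))\sqrt{pk}$.

* *Alice's codeword.* At the $u'$ given by (i), the component along $s_m$ has norm at least $(\beta-3\eta-o(1))\sqrt{pk}$. The orthogonal component has norm at most $(1+2\eta\sqrt p+o(1))\sqrt k$. So $s_m$ is accepted.
* *A jamming codeword other than $s_m$.* It is independent of Alice's term and the noise, so the energy along it is at most $(\eta^2p+o(1))k$. Because of the noise, the orthogonal energy is at least $(1-o(1))k$. So it is rejected.
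* *Any other codeword.* It is isotropic and independent of $y_{u'}$, so it passes the test at $u'$ with probability $(1+\chi)^{-(k-1)}$.

A union bound gives the rate. The average codeword energy is at most $PT$ with probability tending to one. Markov's inequality then gives a codebook that also has vanishing error probability and out-of-band energy $o(T)$. The bound on jamming power holds because the $\omega_l$ are independent with mean zero. ∎

### C. Covert Limit: Unknown Delay

**Theorem 1.** *Let $d_1>0$ and $\zeta>0$. There is a constant $c$, depending only on $\zeta,\gamma,a_1,a_2,d_1,d_2$, such that*
$$C(\epsilon,W)/W\ge R^*(\kappa)-\zeta$$
*whenever $\epsilon\le1/2$ and $W\ge c\log(1/\epsilon)$. No key is needed, and jamming power $cP/\epsilon^2$ suffices.*

*Proof.* Put $u_0=\eta d_1$, $\ell=d_1-2u_0$, $W_s=(1-\eta)W$ and $L=\lfloor\eta Wu_0\rfloor$. We may assume $L\ge1$. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, let
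$$q(t)=\operatorname{sinc}(W_st)\,\operatorname{sinc}^L(\eta Wt/L).$$
Its Fourier transform $\hat q$ is nonnegative and supported in $[-W/2,W/2]$. The pulse $\phi$ with transform $\sqrt{\hat q}$ has autocorrelation $q$, so its shifts by multiples of $1/W_s$ are orthonormal. Moreover,
$$|q(t)|\le\pi^{-L}|\operatorname{sinc}(W_st)|\qquad\text{for }|t|\ge u_0.\tag{2}$$

Define the slots $j(d_1+d_2)+[0,\ell]$ for $j\in\mathbb Z$. In each slot contained in $[\sqrt T,T-\sqrt T]$, choose $\lfloor\ell W_s\rfloor$ multiples of $1/W_s$ as symbol times. Then
$$\nu=\lfloor\ell W_s\rfloor/(d_1+d_2)<\kappa W,$$
so we may take $p=\gamma/\kappa$. Let $\Phi$ consist of the shifts of $\phi$ to the symbol times. Let $\Psi$ consist of the same pulses truncated to $[0,T-u_0]$. Truncation changes each pulse by $o(1)$ in $L^2$, uniformly.

The $L^2$ distance between $D_v\phi$ and $\phi$ is at most $\pi W|v|$. Hence condition (i) holds with $\beta=1$ and a grid of spacing at most $\eta/(\pi W)$.

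A symbol time delayed by $v\in[d_1-u_0,d_2+u_0]$ lies in $[\ell+u_0,\ d_1+d_2-u_0]$ modulo $d_1+d_2$. It is therefore at least $u_0$ away from every symbol time. By (2) and the identity $\sum_{j\in\mathbb Z}\operatorname{sinc}^2(x+j)=1$,
$$|\Gamma(v)|_k\le\pi^{-L}+o(1).$$
Since $\lambda=F/\epsilon^2$ does not depend on $W$, condition (ii) holds for $W\ge c\log(1/\epsilon)$ with $c$ large. Choose $\eta$ small, then $c$ large, and apply Lemma 2. ∎

### D. Covert Limit: Known Delay

**Theorem 2.** *Let $\mathcal D=\{d\}$ with $d>0$, and put $\vartheta=\pi Wd/(2\lceil Wd\rceil)\in(0,\pi/2]$. For every $W>0$ and $\epsilon\in(0,1)$,*
$$C(\epsilon,W)\ge\frac W2\log\left(1+2\gamma\sin^2\vartheta\right),$$
*and no key is needed.*

*Proof.* Take $u_0=0$, $r=\lceil Wd\rceil$ and $L=\lfloor WT/(2r)\rfloor$. Consider the tones $e_j(t)=T^{-1/2}e^{2\pi ijt/T}$ on $[0,T]$. Split $2rL$ consecutive in-band tones into $k=rL$ pairs $(e_j,e_{j+L})$. Then $\nu=W/2$, and the total out-of-band energy is $\mathcal O(\log T)$.

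For each pair, Alice's pulse is $\psi=(e_j+e_{j+L})/\sqrt2$. Its cyclic shift $\psi'$ by $d$ lies in the span of the same pair, and $|\langle\psi,\psi'\rangle|=|\cos(\pi Ld/T)|\to\cos\vartheta$. Bob's filter is the unit vector in that span that is orthogonal to $\psi'$ and has positive inner product with $\psi$.

Thus $\Gamma(0)=(\sin\vartheta+o(1))I$. The true and cyclic shifts of $\psi$ differ by $\mathcal O(T^{-1/2})$ in $L^2$, so $|\Gamma(d)|_k=o(1)$. Apply Lemma 2 with $\beta=\sin\vartheta$, and let $\eta\to0$ and $p\uparrow2\gamma$. ∎

## IV. Converse: Reduction to Zero-Forcing

In Section V we show that covertness forces Bob's decoder to tolerate many added copies of Alice's signal. In this section we bound the information that survives such interference.

We identify $\mathbb C^n$ with $\mathbb R^N$, where $N=2n$. Unitary matrices, including multiplication by $i$, become orthogonal matrices. All inner products, traces and determinants are real. For a random vector or matrix $V$, write $\|V\|^2=\mathbb E|V|^2/N$, where $|\cdot|$ is the Euclidean or Frobenius norm.

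**Theorem 3.** *Fix $\gamma,a>0$. There is a constant $c_0=c_0(\gamma,a)$ such that, for every $\eta\in(0,1)$, some integer $M\le c_0\eta^{-112}$ has the following property in every dimension.*

*Let $\|X\|^2\le\gamma$. Let $H$ be a random unitary matrix and $\theta$ a uniform phase, with $X,H,\theta$ independent. Let $Y_1,\dots,Y_M$ be copies of $ae^{i\theta}HX$ and let $Z$ be standard normal, with $X,Y_1,\dots,Y_M,Z$ independent. Then there are a matrix $K\succeq0$ with $\operatorname{tr}K\le\gamma N$ and an orthogonal projection $\Pi$ such that*
$$\mathbb E\operatorname{tr}(\Pi HKH^{\mathsf T})\le\eta N,\tag{3}$$
$$I\Big(X;X+\sum_{l=1}^MY_l+Z\Big)\le\tfrac12\log\det(I+\Pi K\Pi)+\eta N.\tag{4}$$

One can view $K$ as the covariance of a Gaussian input, and $\Pi$ as a receive filter that nearly nulls all of its rotated copies.

### A. Preliminaries

Let $V=V_0+\sigma Z$, where $V_0$ is square integrable and $Z$ is an independent standard normal vector. Let $p_V$ be the density of $V$. Write $\rho_V=-\nabla\log p_V$ for the score and $J(V)=\mathbb E[\rho_V(V)\rho_V(V)^{\mathsf T}]$ for the Fisher information matrix.

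Part (a) of the next lemma is classical [15]. Part (b) is in the spirit of the entropy continuity bounds of [16].

**Lemma 3.** *(a) We have $\rho_V(V)=\mathbb E[Z\mid V]/\sigma$ and $J(V)\preceq\sigma^{-2}I$. If $V'$ is $V$ plus an independent square-integrable vector, then $J(V')\preceq J(V)$ and*
$$\mathbb E|\rho_V(V)-\rho_{V'}(V')|^2=\operatorname{tr}J(V)-\operatorname{tr}J(V').$$

*(b) Let $\Delta$ be square integrable, with any dependence on $V$, and suppose $V+\Delta$ has a density. Then*
$$h(V+\Delta)\le h(V)+\mathbb E\langle\Delta,\rho_V(V)\rangle+\mathbb E|\Delta|^2/(2\sigma^2).$$

*Proof.* Differentiating $p_V$ gives the formula for the score. The tower property gives $\rho_{V'}(V')=\mathbb E[\rho_V(V)\mid V']$, and (a) follows.

The Hessian of $-\log p_V$ is $\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(V_0\mid V)\preceq\sigma^{-2}I$. Part (b) follows from Taylor's theorem and the bound $h(V+\Delta)\le-\mathbb E\log p_V(V+\Delta)$. ∎

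**Lemma 4.** *Let $B$ be standard normal, and let $V$ be any random vector with $I(B;V)\le\delta N$. On an extension of the probability space there is a standard normal $G$, independent of $V$, with $\|G-B\|\le\sqrt{2\delta}$.*

*Proof.* Talagrand's inequality [17] states that any law $\mu$ on $\mathbb R^N$ can be coupled with $\mathcal N(0,I)$ at mean squared distance at most $2D(\mu\|\mathcal N(0,I))$. Apply it to the conditional law of $B$ given $V$, and average. ∎

We also use Bessel's inequality in the form $|\mathbb E[VG^{\mathsf T}]|^2\le\mathbb E|V|^2$. It holds whenever $G$ is standard normal, because the coordinates of $G$ are orthonormal in $L^2$.

### B. Proof of Theorem 3

The plan is to show that the Fisher information of the interference is nearly orthogonal to $HKH^{\mathsf T}$. We then take $\Pi$ to be its dominant eigenspace. Let $\delta>0$ be small, and put $s=\eta/(2+2\gamma)$. Constants in $\mathcal O(\cdot)$ depend only on $\gamma$ and $a$.

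*Step 1: Choose interference that is hardly changed by one more copy.* Put $m_0=\lceil\delta^{-2}\rceil$, $M=2m_0$ and $\sigma^2=\delta/M$. Let
$$\Sigma_m=\sum_{l=1}^m(Y_l+\sigma Z_l),$$
where the $Z_l$ are new independent standard normal vectors. The increments
$$h(\Sigma_{m+1})-h(\Sigma_m)=I(Y_{m+1}+\sigma Z_{m+1};\Sigma_{m+1})$$
are nonincreasing, by data processing. For $m_0\le m<M$ and small $\delta$, they are therefore at most
$$\frac{h(\Sigma_{m+1})-h(\Sigma_1)}m\le\frac N{2m_0}\log\left(M\Big(1+\frac{a^2\gamma}{\sigma^2}\Big)\right)\le\delta N.$$

The numbers $\operatorname{tr}J(\Sigma_m+Z)$ are nonincreasing and lie in $[0,N]$. For some $m\in[m_0,M)$, they thus drop by at most $\delta N$ from $m$ to $m+1$. Fix this $m$, and write $S=\Sigma_m$ and $J=J(S+Z)$. For an independent copy $Y$ of $Y_1$,
$$I(Y;S+Y)\le\delta N,\qquad\operatorname{tr}J-\operatorname{tr}J(S+Y+Z)\le\delta N.\tag{5}$$
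The law of $S+Z$ is invariant under phase rotations, so $J$ commutes with them.

Let $\rho=\rho_{S+Y+Z}$, and define
$$A(x)=\mathbb E[\rho(x+Z)Z^{\mathsf T}],\qquad A_0(x)=\mathbb E[\rho_{S+Z}(x+Z)Z^{\mathsf T}].$$
Apply Bessel's inequality conditionally on $(S,Y)$. With Lemma 3(a) and (5), this gives
$$\mathbb EA_0(S)=J,\qquad\|A(S+Y)\|\le1,\qquad\|A(S+Y)-A_0(S)\|\le\sqrt\delta.\tag{6}$$

*Step 2: Construct a Gaussian vector correlated with $Y$.* Let $U=\sqrt sX+Z'$, where $Z'$ is independent and standard normal. Define
$$K=\mathbb E\operatorname{Cov}(X\mid U),$$
so that $\operatorname{tr}K\le\gamma N$. Draw $X'$ from the conditional law of $X$ given $U$, conditionally independently of $X$. The pair $(X',U)$ has the law of $(X,U)$. Hence
$$Z''=U-\sqrt sX'=Z'+\sqrt s(X-X')$$
is standard normal, and $\mathbb E[XZ''^{\mathsf T}]=\sqrt sK$.

In Steps 2–5, realize $Y$ as $ae^{i\theta}HX$, with $(\theta,H)$ independent of $(X,X',U)$. Put $B=ie^{i\theta}HZ''$. Then $B$ is standard normal. Since $J$ commutes with phase rotations,
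$$\mathbb E\langle iY,JB\rangle=a\sqrt s\;\mathbb E\operatorname{tr}(JHKH^{\mathsf T}).\tag{7}$$
We will show that the left side is small.

*Step 3: Decouple $B$ from the interference.* We condition on several independent observations, a device used in [18]. Let $k=\lceil\delta^{-1/2}\rceil$. Take independent copies $S_1,\dots,S_k$ of $S$, independent of $(Y,B)$, and put $\tilde S_j=S_j+Y$.

Given $Y$, the $\tilde S_j$ are independent of each other and of $B$. So (5) gives $I(B;\tilde S_1,\dots,\tilde S_k)\le k\delta N$. By Lemma 4 there is a standard normal $G$, independent of $(\tilde S_1,\dots,\tilde S_k)$, with $\|G-B\|=\mathcal O(\delta^{1/4})$.

The matrices
$$Q_j=\mathbb E[(iY)G^{\mathsf T}\mid\tilde S_1,\dots,\tilde S_j],\qquad 0\le j\le k,$$
form a martingale. Bessel's inequality gives $\|Q_j\|\le a\sqrt\gamma$. Martingale increments are orthogonal, so some $j\ge1$ has $\|Q_j-Q_{j-1}\|=\mathcal O(\delta^{1/4})$. Fix this $j$, write $\tilde S=\tilde S_j$, and define
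$$\alpha=\tfrac1N\mathbb E\langle iY,A(\tilde S)G\rangle=\tfrac1N\mathbb E\langle Q_j,A(\tilde S)\rangle.$$

By (6) and the Cauchy–Schwarz inequality, replacing $Q_j$ by $Q_{j-1}$ and $A(\tilde S)$ by $A_0(S_j)$ changes $\alpha$ by $\mathcal O(\delta^{1/4})$. The matrix $Q_{j-1}$ is a function of $\tilde S_1,\dots,\tilde S_{j-1}$, so it is independent of $S_j$. Thus
$$\mathbb E\langle Q_{j-1},A_0(S_j)\rangle=\langle Q_0,J\rangle=\mathbb E\langle iY,JG\rangle.$$
Since $0\preceq J\preceq I$, we may also replace $G$ by $B$, and we obtain
$$\alpha=\tfrac1N\mathbb E\langle iY,JB\rangle+\mathcal O(\delta^{1/4}).\tag{8}$$

*Step 4: Rotate the phase.* Let $Z$ be independent of all other variables. For $0\le r\le1/2$, put
$$G_r=rG+\sqrt{1-r^2}\,Z,\qquad f(r)=\tfrac1N\mathbb E\langle iY,\rho(\tilde S+G_r)\rangle.$$
The vector $G_r$ is standard normal and independent of $\tilde S$. So $\tilde S+G_r$ has the law of $S+Y+Z$. Call its entropy $h_0$.

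Let $\tilde S^t=S_j+e^{it}Y$. Apply Lemma 3(b) to $\tilde S+G_r$ with $\Delta=(e^{it}-1)Y$. Since $|e^{it}-1-it|\le t^2/2$,
$$h(\tilde S^t+G_r)\le h_0+N\big(tf(r)+\mathcal O(t^2)\big).\tag{9}$$

Because $\theta$ is uniform, $\tilde S^t$ has the law of $\tilde S$, and (5) gives $I(B;\tilde S^t)\le\delta N$. Lemma 4 gives a standard normal $G^t$, independent of $\tilde S^t$, with $\|G^t-G\|=\mathcal O(\delta^{1/4})$.

Adding $\Delta=r(G^t-G)$ to $\tilde S^t+G_r$ produces $\tilde S^t+rG^t+\sqrt{1-r^2}Z$, which again has entropy $h_0$. Lemma 3, applied to $\tilde S^t+G_r$ with noise variance $1-r^2\ge3/4$, therefore gives
$$h_0\le h(\tilde S^t+G_r)+N\,\mathcal O(\delta^{1/4}).\tag{10}$$
Combining (9) and (10) at $t=\pm\delta^{1/8}$ yields
$$|f(r)|=\mathcal O(\delta^{1/8})\qquad\text{for }0\le r\le1/2.\tag{11}$$

*Step 5: Extract the linear term.* For fixed $x$, expand $w\mapsto\rho(x+w)$ in Hermite polynomials. Its degree-one part is $A(x)w$. By Mehler's formula, the average of $\rho(x+G_r)$ over $Z$ is the same expansion evaluated at $G$, with the degree-$l$ part multiplied by $r^l$.

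Set $x=\tilde S$, which is independent of $G$. By orthogonality, the terms of degree at least two together have $\|\cdot\|$-norm at most $r^2$. Hence
$$f(r)=f(0)+r\alpha+\mathcal O(r^2).$$
Taking $r=\delta^{1/16}/2$ and using (11) gives $\alpha=\mathcal O(\delta^{1/16})$. By (7) and (8),
$$\mathbb E\operatorname{tr}(JHKH^{\mathsf T})=N\,\mathcal O(\delta^{1/16}s^{-1/2}).$$

Let $\Pi$ project onto the eigenvectors of $J$ with eigenvalue at least $s^2$. Then $\Pi\preceq J/s^2$. So (3) holds when $\delta$ is a small enough constant times $\eta^{56}$, and this choice gives $M=\mathcal O(\eta^{-112})$.

*Step 6: Bound the information.* Let $V=S+Z$ be independent of $(X,U)$. Dropping $Y_{m+1},\dots,Y_M$ can only increase the left side of (4). The extra Gaussian noise in $S$ has variance at most $\delta$, so it raises the entropy of interference plus noise by at most $\delta N/2$. The left side of (4) is therefore at most $I(X;X+V)+\delta N/2$.

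The residual $\tilde X=X-\mathbb E[X\mid U]$ has covariance $K$, and
$$I(X;X+V)\le I(X;U)+I(X;X+V\mid U)\le\tfrac12s\gamma N+h(V+\tilde X)-h(V).$$

Move from $V+\Pi\tilde X$ to $V+\tilde X$ in $l$ equal steps. By Lemma 3(a), every intermediate vector has Fisher information at most $J$. Also $\operatorname{tr}((I-\Pi)J)\le s^2N$. By Lemma 3(b), each step raises the entropy by at most $N(s\sqrt\gamma/l+\gamma/(2l^2))$. Letting $l\to\infty$,
$$h(V+\tilde X)\le h(V+\Pi\tilde X)+s\sqrt\gamma\,N.$$
Finally, data processing and the Gaussian maximum entropy bound give
$$h(V+\Pi\tilde X)-h(V)\le I(\Pi\tilde X;\Pi\tilde X+Z)\le\tfrac12\log\det(I+\Pi K\Pi).$$
Since $\delta/2+s\gamma/2+s\sqrt\gamma\le\eta$, inequality (4) follows. ∎

## V. Converse: Arbitrary Codes and Jammers

### A. Analysis

**Lemma 5.** *Fix $\eta\in(0,1)$, $W'>W$ and a distribution for $d$ on $\mathcal D$. Let $M$ be given by Theorem 3 with $a=a_1$, and let $R$ be achievable at level $\epsilon$. For large $T$ there are $N=(2+o(1))W'T$, a matrix $K\succeq0$ with $\operatorname{tr}K\le\gamma N$, and an orthogonal projection $\Pi$ such that*
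$$\mathbb E\operatorname{tr}(\Pi D_dKD_{-d})\le\eta N,\tag{12}$$
$$(1-M\epsilon)\frac R{W'}\le\frac1N\log\det(I+\Pi K\Pi)+2\eta+o(1).\tag{13}$$
*Here $D_v$ acts on $\mathbb C^{N/2}$ by multiplying each coordinate by $e^{-2\pi ifv}$, where $f$ is the frequency of that coordinate and $|f|\le W'/2$.*

*Proof.* Let $w_1,\dots,w_M$ be independent copies of $a_1e^{i\theta}D_dx_a$. Each has its own message, key, private randomness, delay and uniform phase.

Add independent noise to raise Willie's noise level to $N_0$, and average the covertness condition over $\theta$ and $d$. This shows that $x_j+n_b$ and $x_j+n_b+w_1$ are within total variation distance $\epsilon$. Adding an independent signal to both cannot increase the distance. By the triangle inequality, $x_j+n_b$ and $x_j+n_b+\sum_lw_l$ are within $M\epsilon$.

Both of these are independent of Alice's actual message, key and waveform. So Bob's error probability is at most $M\epsilon+o(1)$ when $\sum_lw_l$ is added to his input. Apply Fano's inequality, then remove the key and $x_j$ by data processing:
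$$(1-M\epsilon)RT\le I\Big(x_a;\,x_a+\sum_lw_l+n_b\Big)+o(T).$$

Expand the waveforms in a Fourier series on $[0,T+\sqrt T]$. For large $T$ this interval contains all their supports, and delays act as stated. The Appendix shows that discarding the frequencies with $|f|>W'/2$ costs $o(T)$ in mutual information.

Scale the remaining coefficients so that the noise is standard normal. Alice's coefficient vector $X$ then satisfies $\mathbb E|X|^2\le2\gamma WT\le\gamma N$. Apply Theorem 3 with $H=D_d$. ∎

The next lemma bounds the number of dimensions that zero-forcing can leave to Alice. It is a version of the alignment chain arguments of index coding [19].

**Lemma 6.** *Let $U$ be orthogonal, $\Pi$ an orthogonal projection, and $K\succeq0$ with $\operatorname{tr}K\le\gamma N$. Put $K_j=U^jKU^{-j}$. Let $p\ge0$ and $q\ge1$ be integers, and suppose $\sum_{j=q}^{q+p}\operatorname{tr}(\Pi K_j)\le\eta'N$. Then for every $L>0$,*
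$$\frac1N\log\det(I+L\Pi K\Pi)\le\frac q{2q+p}\log\big(1+L(p+q+1)\gamma\big)+L\eta'.$$

*Proof.* For a finite set $\mathcal S\subset\mathbb Z$, let
$$F(\mathcal S)=\log\det\Big(I+L\sum_{j\in\mathcal S}K_j\Big).$$
This function is increasing, submodular and invariant under translation. Hence $f(j)=F(\{0,\dots,j\})$ is concave for $j\ge0$.

Put $b=\log\det(I+L\Pi K\Pi)-L\eta'N$ and $E=L\sum_{j=q}^{q+p}K_j$. Then $f(0)\ge b$, and
$$\begin{aligned}f(p+q)-f(p)&\ge\log\det(I+E+LK)-\log\det(I+E)\\&\ge\log\det(I+\Pi E\Pi+L\Pi K\Pi)-\log\det(I+\Pi E\Pi)\\&\ge b.\end{aligned}$$
The second line is data processing for a Gaussian channel whose output is multiplied by $\Pi$. The third uses $\log\det(I+\Pi E\Pi)\le\operatorname{tr}(\Pi E)$.

By concavity,
$$f(p)-f(0)\ge\frac pq\big(f(p+q)-f(p)\big)\ge\frac pq\,b.$$
Adding the three bounds gives $f(p+q)\ge(2+p/q)b$. Jensen's inequality gives $f(p+q)\le N\log(1+L(p+q+1)\gamma)$, which completes the proof. ∎

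### B. Covert Limit

**Theorem 4.** *In the model of Section II, the following hold for arbitrary codes, keys and jammers. The constants $c,c'>0$ do not depend on $\epsilon$ or $W$.*

*(a) If $d_1>0$, then $\displaystyle\limsup_{\epsilon\to0}\ \sup_{W>0}\ C(\epsilon,W)/W\le R^*(\kappa)$.*

*(b) If $d_1=0$, then $C(\epsilon,W)/W\le c\,\epsilon^{1/112}$ for all small $\epsilon$ and all $W$.*

*(c) If $0<d_1<d_2$, then $C(\epsilon,W)/W\le c\,\epsilon^{c'}e^{4\pi Wd_2}$ for all small $\epsilon$ and all $W$.*

*Proof.* (a) Fix $\zeta>0$. Put $p=\lfloor q(d_2-d_1)/d_1\rfloor$, and choose $q$ so large that $q/(2q+p)<\kappa+\zeta/2$. The delays $jd_1/q$ with $q\le j\le q+p$ lie in $\mathcal D$. Apply Lemma 5 with $d$ uniform on them. Then Lemma 6 applies with $U=D_{d_1/q}$ and $\eta'=(p+1)\eta$.

The fraction of eigenvalues of $\Pi K\Pi$ that exceed $\zeta$ is therefore at most
$$\frac{(\kappa+\zeta/2)\log(1+L(p+q+1)\gamma)+L(p+1)\eta}{\log(1+L\zeta)}.$$
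Choose $L$ large, and then $\eta\le\zeta$ small, so that this is at most $\kappa+\zeta$. The eigenvalues sum to at most $\gamma N$, and $R^*$ is increasing. Jensen's inequality thus gives
$$\tfrac1N\log\det(I+\Pi K\Pi)\le R^*(\kappa+\zeta)+\zeta.$$
Substitute this into (13), and let $T\to\infty$ and $W'\downarrow W$:
$$(1-M\epsilon)\,R/W\le R^*(\kappa+\zeta)+3\zeta.$$
The number $M$ does not depend on $W$ or $\epsilon$. Let $\epsilon\to0$ and then $\zeta\to0$.

For (b) and (c), take $\eta=(2c_0\epsilon)^{1/112}$, so that $M\epsilon\le1/2$. Put
$$\Lambda(v)=\tfrac1N\operatorname{tr}(\Pi D_vKD_{-v}),$$
which is nonnegative for real $v$. Since $\log\det(I+\Pi K\Pi)\le\operatorname{tr}(\Pi K)$, inequality (13) gives
$$R/W'\le2\Lambda(0)+4\eta+o(1).\tag{14}$$

(b) Take $d=0$. Then (12) says $\Lambda(0)\le\eta$, and (14) gives the claim.

(c) The function $\Lambda$ is entire, and $|\Lambda(v)|\le\gamma e^{2\pi W'|\operatorname{Im}v|}$. Consider the disc $|v|<2d_2$ with the segment $\mathcal D$ removed. Harmonic measure from the origin gives that segment a mass $\omega\in(0,1)$, which depends only on $d_1/d_2$. Let $d$ follow this measure, restricted to $\mathcal D$ and normalized.

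Since $\log|\Lambda|$ is subharmonic,
$$\log\Lambda(0)\le\omega\,\mathbb E\log\Lambda(d)+(1-\omega)(\log\gamma+4\pi W'd_2).$$
By (12) and Jensen's inequality, $\Lambda(0)\le\eta^\omega\gamma^{1-\omega}e^{4\pi W'd_2}$. Substituting into (14) and letting $W'\downarrow W$ gives the claim with $c'=\omega/112$. ∎

Combining Theorems 1 and 2 with Theorem 4(a) gives the capacity.

**Corollary 1.** *Consider the model of Section II with $d_1>0$. If $\epsilon\to0$ and $W/\log(1/\epsilon)\to\infty$, then*
$$\frac{C(\epsilon,W)}W\longrightarrow\frac{d_1}{d_1+d_2}\log\left(1+\frac{d_1+d_2}{d_1}\,\gamma\right).$$
*If $\mathcal D=\{d\}$ and $Wd$ is a positive integer, then at that fixed bandwidth*
$$\lim_{\epsilon\to0}C(\epsilon,W)=\frac W2\log(1+2\gamma).$$
*Neither limit depends on $a_1$, on $a_2$, or on whether a key is available.*

## VI. Conclusion

We have found the wideband covert capacity with an uninformed jammer of unrestricted power, in the limit of vanishing detection advantage. The result assumes that the carrier phase at Willie is unknown and that he hears the jammer at least as well as Bob does. The capacity equals that of an unjammed channel used for a fraction $d_1/(d_1+d_2)$ of the time. The synchronous discrete-time model sets the differential delay to zero, where the same limit is zero.

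The capacity at fixed $\epsilon$ with a fixed jamming power is not determined here. Neither is the capacity for a noisier Willie or for a disconnected set of delays. The exponent 112 in Theorem 3 has not been optimized.

## Appendix: The Out-of-Band Coefficients

We justify the truncation in Lemma 5. Let $\mu_T$ be the expected energy spectrum of $x_a$, divided by $T$. Let $\mu_T'$ be the corresponding discrete measure for its Fourier series on $[0,T+\sqrt T]$. The two measures have the same mass, which is at most $P$.

Their Fourier transforms are the expected linear and cyclic autocorrelations of $x_a$, divided by $T$. These agree at lags $|v|\le\sqrt T$, because $x_a$ vanishes outside $[0,T]$.

Take a smooth function $0\le\varphi\le1$ that equals one on $[-W/2,W/2]$ and vanishes outside $[-W'/2,W'/2]$. Then
$$\left|\int\varphi\,d\mu_T-\int\varphi\,d\mu_T'\right|\le2P\int_{|v|>\sqrt T}|\hat\varphi(v)|\,dv\longrightarrow0.$$
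Alice's bandwidth constraint gives $\int(1-\varphi)\,d\mu_T\to0$, so the same holds for $\mu_T'$. Her discarded coefficients therefore have expected energy $o(T)$. Since $M$ is fixed, so does the vector $w_{\rm out}$ of discarded coefficients of $x_a+\sum_lw_l$.

Let $y_{\rm in}$ and $y_{\rm out}$ be the retained and discarded noisy coefficients. Their noises are independent, so
$$I(x_a;y_{\rm in},y_{\rm out})\le I(X;y_{\rm in})+I(w_{\rm out};y_{\rm out})\le I(X;y_{\rm in})+\frac{\mathbb E|w_{\rm out}|^2}{N_0}.$$
The last term is $o(T)$.

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[2] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

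[4] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, "Covert communication in the presence of an uninformed jammer," *IEEE Trans. Wireless Commun.*, 2017.

[5] X. Chen, F. Gao, M. Qiu, J. Zhang, F. Shu, and S. Yan, "Achieving covert communication with a probabilistic jamming strategy," arXiv:2308.04278, 2023.

[6] T. V. Sobers, B. A. Bash, S. Guha, D. Towsley, and D. Goeckel, "Covert communications on continuous-time channels in the presence of jamming," *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2017.

[7] K. Li, D. Towsley, and D. Goeckel, "Covert communication in continuous-time systems," arXiv:2001.06932, 2020.

[8] K. Li, T. V. Sobers, D. Towsley, and D. Goeckel, "Covert communication in continuous-time systems in the presence of a jammer," *IEEE Trans. Wireless Commun.*, 2022.

[9] L. Lai and H. El Gamal, "The relay-eavesdropper channel: Cooperation for secrecy," *IEEE Trans. Inf. Theory*, 2008.

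[10] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[11] L. Grokop, D. N. C. Tse, and R. D. Yates, "Interference alignment for line-of-sight channels," *IEEE Trans. Inf. Theory*, 2011; arXiv:0809.3035.

[12] The MITRE Corporation, "Systems and methods for covert communications," U.S. Patent 11,296,814, 2022.

[13] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," *IEEE Trans. Inf. Theory*, 2014.

[14] A. Gholami Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling conjectures on the collapse of degrees of freedom under finite precision CSIT," *IEEE Trans. Inf. Theory*, 2016.

[15] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, 1965.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

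[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[19] H. Maleki, V. R. Cadambe, and S. A. Jafar, "Index coding: An interference alignment perspective," *IEEE Trans. Inf. Theory*, 2014.
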